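# A $p$TH ROOT LAW AND AN OPTIMALITY PROPERTY OF BLOCK GMRES WITH RANDOM RIGHT-HAND SIDES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unrestarted Block GMRES is analyzed in exact arithmetic for a real nonsingular matrix of order $n$ with distinct eigenvalues and $p$ independent Gaussian right-hand sides. With high probability, and as long as $(m+1)p\le n$, every singular value of the $m$th block residual is shown to equal, up to a polynomial factor, the $p$th root of the classical scalar GMRES bound for $mp$ steps. The factor depends on $n$, the eigenvector condition number, the ratio of the extreme eigenvalue moduli, and the reciprocals of the relative eigenvalue gap and the failure probability. Its degree is independent of $m$ and $p$. In this sense, $p$ systems with tolerance $\varepsilon$ cost as many matrix-vector products as one system with tolerance $\varepsilon^p$. Up to a factor of the same kind, no other division of the $mp$ products among the Krylov sequences of the right-hand sides gives a smaller residual, even if it is chosen with hindsight. With multiple eigenvalues this optimality can fail by a factor of order $p$ in the work.

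**Key words.** linear systems, block methods, GMRES, matrix-valued polynomials, random right-hand sides, deflation

**AMS subject classifications.** 65F10, 15B52

## 1. Introduction

Consider the system
$$AX=B,$$
where $A\in\mathbb R^{n\times n}$ is nonsingular and $B=(b_1,\dots,b_p)$ has $p\le n$ columns. Let $K_m(A,B)$ be the column space of $(B,AB,\dots,A^{m-1}B)$. Started from $X_0=0$, Block GMRES [18] uses $mp$ matrix-vector products to project $R_0=B$ onto the orthogonal complement of $AK_m(A,B)$. The resulting residual has the form
$$R_m=\Phi_m(A)\circ B=\sum_{k=0}^mA^kBC_k,\qquad \Phi_m(z)=\sum_{k=0}^mz^kC_k,\qquad C_0=I_p,$$
and it has the smallest Frobenius norm among all blocks of this form.

Liu and Zhong [10] showed that their Simpler Block GMRES builds the same matrix-valued polynomial $\Phi_m$. Their discussion leaves two questions open. By how much does the number of steps fall when $p$ grows? And do the columns of $R_m$ become dependent, so that it would be better to deflate and spread the work unevenly? The second question also affects their bound for the condition number of the basis, which contains the uncontrolled factor $\kappa(R_{m-1})$. Their experiments, made with random right-hand sides, showed no such difficulty.

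Upper bounds for $R_m$ in terms of matrix-valued polynomials were given by Simoncini and Gallopoulos [16]. For positive definite matrices, O'Leary [11] showed that a block method can disregard $p-1$ extreme eigenvalues, and a posteriori superlinear bounds appear in [13]. Kubínová and Soodhalter [8] showed that any admissible convergence behavior occurs for suitable $A$ and $B$. Deflation is treated in [6, 12]. For Gaussian blocks and symmetric matrices, Chen et al. [5] bounded the smallest singular value of a block Krylov matrix, losing a power of the eigenvalue gap at each step, and deduced that block size matters little for low-rank approximation. The cluster robustness of randomized block Lanczos is studied in [14, 15]. Shao's use of matrix polynomials in [14] is the closest to our approach. These results do not determine the convergence curve of Block GMRES for a given spectrum.

To describe our results, let $A=Q\Lambda Q^{-1}$ with $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. The columns of $Q$ are taken real for real eigenvalues and in conjugate pairs otherwise, and $\|Q\|_2=1$. For $0<\delta<1$, put
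$$\nu=\kappa(Q),\qquad \tau=\max_{i,j}\frac{|\lambda_i|}{|\lambda_j|},\qquad \gamma=\min\Big\{1,\ \min_{i\ne j}\Big|1-\frac{\lambda_i}{\lambda_j}\Big|\Big\},\qquad \Theta=\frac{2n\nu\tau}{\gamma\delta}.$$
We write $a\lesssim b$ if $a\le\Theta^cb$ for an absolute constant $c$. The classical bound for $N$ steps of GMRES is based on
$$\rho_N=\min\{\max_i|\chi(\lambda_i)|:\ \deg\chi\le N,\ \chi(0)=1\}.$$

Suppose that the eigenvalues are distinct and $B$ is Gaussian. We prove that, with probability at least $1-\delta$,
$$\rho_{mp}^{1/p}\lesssim\sigma_{min}(R_m)\le\|R_m\|_F\lesssim\rho_{mp}^{1/p}\qquad\text{whenever }(m+1)p\le n.\tag{1.1}$$
The factors do not grow with $m$, so (1.1) remains informative when the reduction per step is close to one. We also prove that the residual norm over every space
$$K_{k_1}(A,b_1)+\dots+K_{k_p}(A,b_p),\qquad k_1+\dots+k_p\le mp,$$
obeys the same lower bound. Equal work for all right-hand sides is therefore optimal among these spaces, up to a power of $\Theta$.

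All results concern exact arithmetic without restarts, and we make no attempt to obtain a small exponent $c$. They are useful when $\ln\Theta$ is small compared with the logarithm of the desired reduction. A small Gaussian perturbation of any matrix has, with high probability, eigenvector condition number and inverse eigenvalue gap bounded polynomially in $n$ and the inverse relative size of the perturbation [1].

In Section 2 we construct a matrix-valued substitute for the $p$th root of a scalar polynomial. Section 3 proves (1.1) and applies it to Simpler Block GMRES. Section 4 compares Block GMRES with other ways of spending the same work, and Section 5 gives three examples. A Gaussian matrix has independent real standard normal entries. Singular values $\sigma_k$ are in decreasing order, and $\operatorname{vol}(R)=\det(R^*R)^{1/2}$. The letter $c$ denotes absolute constants that may change from line to line. Dividing $\delta$ by a fixed power of $2n$ only changes $c$, and we take union bounds of this size without comment.

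## 2. Matrix-valued polynomials with prescribed roots

Let $m\ge1$ and $N=mp$. Let $\zeta_1,\dots,\zeta_N$ be distinct nonzero complex numbers, called nodes, and let $D=\operatorname{diag}(\zeta_i)$. Denote by $\mathcal P$ the space of $\mathbb C^p$-valued polynomials of degree less than $m$. For $W\in\mathbb C^{N\times p}$ with rows $w_i^T$, define
$$\mathcal K_W:\mathcal P\to\mathbb C^N,\qquad \mathcal K_Wq=\big(w_i^Tq(\zeta_i)\big)_{i=1}^N.$$
In the monomial basis this map has the matrix $(W,DW,\dots,D^{m-1}W)$. Its determinant $\Delta(W)$ is a polynomial of degree $N$ in $W$. It is not identically zero: if each coordinate vector occurs $m$ times among the $w_i$, then $\Delta(W)$ is, up to sign, a product of Vandermonde determinants.

**LEMMA 2.1.** *If $\Delta(W)\ne0$, there is a $p\times p$ polynomial $\Psi$ of degree $m$, with nonsingular leading coefficient, such that*
$$\Psi(0)=I_p,\qquad w_i^T\Psi(\zeta_i)=0\quad(1\le i\le N),\qquad \det\Psi(z)=\prod_{i=1}^N(1-z/\zeta_i).$$

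*Proof.* Since $\mathcal K_W$ is invertible, we can add terms of lower degree to $z^mI_p$ and obtain $\hat\Psi$ with $w_i^T\hat\Psi(\zeta_i)=0$ for all $i$. No $w_i$ is zero. Hence $\det\hat\Psi$, which is monic of degree $N$, equals $\prod_i(z-\zeta_i)$. Take $\Psi(z)=\hat\Psi(z)\hat\Psi(0)^{-1}$. □

The determinant gives the product of the singular values of $\Psi$. The next identity controls their ratios. Write $\ell'$ and $\ell''$ for the first two derivatives of $\log\Delta$ at $W$. With $\mathcal T_H=\mathcal K_W^{-1}\mathcal K_H$, we have
$$\ell'[H]=\operatorname{tr}\mathcal T_H,\qquad \ell''[H_1,H_2]=-\operatorname{tr}(\mathcal T_{H_1}\mathcal T_{H_2}).$$

**LEMMA 2.2.** *Let $\Delta(W)\neq0$, let $\xi\ne0$ be different from the nodes, and let $E,F\in\mathbb C^{p\times p}$. Put $H_1=(D-\xi I)^{-1}WE$ and $H_2=D^{-1}WF$. Then*
$$\operatorname{tr}\big(\Psi(\xi)^{-1}E\Psi(\xi)F\big)=\operatorname{tr}(EF)+\xi\,\ell'[H_1F-H_2E]+\xi^2\ell''[H_1,H_2].\tag{2.1}$$

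*Proof.* For $q\in\mathcal P$,
$$(\mathcal T_{H_2}q)(z)=\frac{Fq(z)-\Psi(z)Fq(0)}{z}=F\,\frac{q(z)-q(0)}z+\frac{I_p-\Psi(z)}z\,Fq(0).\tag{2.2}$$
Indeed, this expression belongs to $\mathcal P$, and $\mathcal K_W$ maps it to $\mathcal K_{H_2}q$. The first term on the right lowers the degree and has trace zero. A map of the form $q\mapsto\Gamma(\cdot)q(0)$ has trace $\operatorname{tr}\Gamma(0)$. Thus, for every $F$,
$$\ell'[D^{-1}WF]=-\operatorname{tr}(\Psi'(0)F).\tag{2.3}$$

Now let $H_3=(D-\xi I)^{-1}D^{-1}WEF$ and
$$\Gamma(z)=\frac{E\Psi(z)F}{z(z-\xi)}-\frac{\Psi(z)\Psi(\xi)^{-1}E\Psi(\xi)F}{\xi(z-\xi)}+\frac{\Psi(z)EF}{\xi z}.$$
The residues at $0$ and $\xi$ cancel, so $\Gamma$ is a polynomial of degree less than $m$. At $z=\zeta_i$, its last two terms are annihilated by $w_i^T$. Applying $\mathcal K_{H_1}$ to (2.2), we therefore find
$$\mathcal T_{H_1}\mathcal T_{H_2}q=\mathcal T_{H_3}q-\Gamma(\cdot)q(0).$$
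It follows that $\operatorname{tr}\Gamma(0)=\ell'[H_3]+\ell''[H_1,H_2]$. Expansion at zero gives
$$\xi^2\Gamma(0)=\Psi(\xi)^{-1}E\Psi(\xi)F-EF+\xi\big(\Psi'(0)EF-E\Psi'(0)F\big).$$
Taking traces and using (2.3), we obtain
$$\operatorname{tr}\big(\Psi(\xi)^{-1}E\Psi(\xi)F\big)=\operatorname{tr}(EF)+\xi\,\ell'\big[\xi H_3+D^{-1}W(EF-FE)\big]+\xi^2\ell''[H_1,H_2].$$
Since $\xi H_3=H_1F-D^{-1}WEF$, this is (2.1). □

Formula (2.1) resembles the two-point determinantal formulas for integrable systems [3]. To use it, we need an elementary form of the principle that a polynomial at a random point is rarely much smaller than its derivatives; compare Kane [7].

**LEMMA 2.3.** *Let $f$ be a nonzero complex polynomial of degree at most $N$ in $L$ variables, and let $t=2L^2N^2/\delta$. At a Gaussian point $x$, with probability at least $1-\delta$,*
$$f(x)\ne0,\qquad|\partial_jf(x)|\le t|f(x)|,\qquad|\partial_j\partial_kf(x)|\le t^2|f(x)|\quad\text{for all }j,k.$$

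*Proof.* Let $g$ be $f$ or one of its nonzero first partial derivatives. Fix all variables except $x_j$. Almost surely, $g$ becomes a nonzero polynomial with at most $N$ roots. The probability that $x_j$ is within distance $s$ of a root is at most $Ns$. Outside this event, $|\partial_jg|\le(N/s)|g|$. There are at most $2L^2$ pairs $(g,j)$, so it suffices to take $s=\delta/(2L^2N)$. □

**THEOREM 2.4.** *Let $W=W_0+MG$, where $W_0$ and $M\in\mathbb C^{N\times l}$ are fixed, $MM^*-I$ is positive semidefinite, and $G$ is an $l\times p$ Gaussian matrix. Put $\omega=2(lp)^{5/2}N^2\|W\|_2/\delta$. With probability at least $1-\delta$, we have $\Delta(W)\ne0$ and, for all $\xi$ different from the nodes,*
$$\kappa(\Psi(\xi))\le2\Big(1+\omega\max_i\frac{|\xi|}{|\zeta_i-\xi|}\Big)\Big(1+\omega\max_i\frac{|\xi|}{|\zeta_i|}\Big).$$

*Proof.* The matrix $M$ has a right inverse of norm at most one. In particular, $f(G)=\Delta(W_0+MG)$ is a nonzero polynomial in $L=lp$ variables. Every complex direction $H$ for $W$ is the image of a complex direction for $G$ of no larger norm. On the event of Lemma 2.3, therefore,
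$$|\ell'[H]|\le tL^{1/2}\|H\|_F,\qquad|\ell''[H_1,H_2]|\le2t^2L\|H_1\|_F\|H_2\|_F.$$

The case $\xi=0$ is trivial. Otherwise, take a singular value decomposition $\Psi(\xi)=\sum_k\sigma_kx_ky_k^*$, and choose $E=x_py_p^*y_px_1^*=x_px_1^*$ and $F=y_1y_p^*$. The left side of (2.1) is then $\sigma_1/\sigma_p$. If $a$ and $b$ denote the two maxima in the statement, the right side is at most $1+\omega(a+b)+2\omega^2ab$ in modulus. □

Every singular value of $\Psi(\xi)$ lies within the factor $\kappa(\Psi(\xi))$ of
$$|\det\Psi(\xi)|^{1/p}=\prod_{i=1}^{mp}|1-\xi/\zeta_i|^{1/p}.\tag{2.4}$$
Away from the nodes, $\Psi$ thus behaves in size like the $p$th root of a scalar polynomial of degree $mp$. Theorem 2.4 does not involve the distances between the nodes.

## 3. A comparison with GMRES

From now on, $w_i^T$ is the $i$th row of $W=Q^{-1}B$. For every matrix-valued polynomial $\Phi$,
$$\text{the }i\text{th row of }Q^{-1}\big(\Phi(A)\circ B\big)\text{ is }w_i^T\Phi(\lambda_i).\tag{3.1}$$
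For an index set $S$, put $\chi_S(z)=\prod_{i\in S}(1-z/\lambda_i)$.

We need two facts about scalar polynomials. The first uses Fekete points and Lagrange interpolation; see [9] for the role of the latter in worst-case GMRES.

**LEMMA 3.1.** *(i) If $A$ has at least $N+1$ distinct eigenvalues, there is a set $S$ of $N+1$ indices, with distinct eigenvalues, such that $|\chi_{S\setminus\{j\}}(\lambda_j)|\ge\rho_N>0$ for all $j\in S$.*

*(ii) If all eigenvalues are distinct and $N+k<n$, then $\rho_{N+k}\ge(\gamma/2)^k\rho_N/n$. In particular, $\rho_N^{1/p}\lesssim\rho_{N+k}^{1/p}$ if also $k\le p$.*

*Proof.* Choose $S$ to maximize the modulus of the Vandermonde determinant. Exchanging $\lambda_j$ for another eigenvalue cannot increase it. Hence $|\chi_{S\setminus\{j\}}|$ attains its maximum over the spectrum at $\lambda_j$. Also $\rho_N>0$, because an admissible polynomial cannot have $N+1$ roots. This proves (i).

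For any index set $S$, put $\alpha_j=1/\chi_{S\setminus\{j\}}(\lambda_j)$. Lagrange interpolation gives $\chi(0)=\sum_{j\in S}\alpha_j\chi(\lambda_j)$ when $\deg\chi<|S|$. Thus $\sum\alpha_j=1$ and $\rho_{|S|-1}\ge1/\sum|\alpha_j|$.

If an index $l$ is added to $S$, then $\alpha_j$ becomes $\alpha_j/(1-\lambda_j/\lambda_l)$. Since the coefficients still sum to one, the new coefficient is $\sum_j\alpha_j/(1-\lambda_l/\lambda_j)$. The sum of the moduli therefore grows by at most the factor $2/\gamma$. Start from the set in (i), where this sum is at most $n/\rho_N$, and add $k$ indices. □

**LEMMA 3.2.** *Let the eigenvalues be distinct and $N\ge1$. There are distinct nodes $\zeta_1,\dots,\zeta_N$, of modulus at least $\frac12\min_i|\lambda_i|$, such that every eigenvalue $\lambda_j$ which is not a node satisfies*
$$\min_k|1-\lambda_j/\zeta_k|\ge\frac{\gamma}{4N},\qquad\prod_{k=1}^N|1-\lambda_j/\zeta_k|\le3\rho_N.$$

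*Proof.* Write a polynomial attaining $\rho_N$ as $\prod_{k=1}^N(1-\mu_kz)$, with $\mu_k=0$ allowed. Projecting $\mu_k$ onto the disk $|\mu|\le\max_i|1/\lambda_i|$ does not increase any distance $|1/\lambda_i-\mu_k|$. We may thus assume that all $\mu_k$ lie in this disk.

Say that $k$ marks $i$ if $|1-\mu_k\lambda_i|<\gamma/(2N)$. In that case, for $j\ne i$,
$$\Big|\mu_k\lambda_j-\frac{\lambda_j}{\lambda_i}\Big|\le\frac\gamma{2N}\Big|\frac{\lambda_j}{\lambda_i}\Big|\le\frac1{2N}\Big|1-\frac{\lambda_j}{\lambda_i}\Big|,$$
and hence
$$|1-\mu_k\lambda_j|\ge\Big(1-\frac1{2N}\Big)\Big|1-\frac{\lambda_j}{\lambda_i}\Big|\ge\frac\gamma{2N}.\tag{3.2}$$
So each $k$ marks at most one index.

For each marked $i$, choose one $k$ that marks it and replace $\mu_k$ by $1/\lambda_i$. At an unmarked eigenvalue, every factor still has modulus at least $\gamma/(2N)$. By (3.2), the modulus of the product there is at most $(1-1/(2N))^{-N}\rho_N\le2\rho_N$. Finally, perturb the remaining $\mu_k$ slightly so that all are distinct and nonzero, and put $\zeta_k=1/\mu_k$. □

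**THEOREM 3.3.** *Suppose that $A$ has distinct eigenvalues and $B$ is Gaussian. With probability at least $1-\delta$,*
$$\|R_m\|_F\lesssim\rho_{mp}^{1/p}\qquad\text{for all }m\ge0,\tag{3.3}$$
*and*
$$\rho_{mp}^{1/p}\lesssim\sigma_{min}(R_m)\qquad\text{for all }m\ge0\text{ with }(m+1)p\le n.\tag{3.4}$$

*Proof.* Since $R_m=0$ for $m\ge n$, it is enough to treat one $m<n$ at a time. By Markov's inequality, we may assume $\|B\|_F\le\|W\|_F\lesssim1$. This gives (3.3) for $m=0$.

Let $m\ge1$, and take the nodes of Lemma 3.2 with $N=mp$. To a node equal to an eigenvalue $\lambda_i$, assign the row $w_i^T$. To each other node, assign a new independent Gaussian row. The resulting $N\times p$ matrix has the form $MG$, where $M$ is the direct sum of a set of rows of $Q^{-1}$ and an identity matrix. Since $\|Q\|_2=1$, Theorem 2.4 applies with $l\le n+N$. By Markov's inequality again, we may assume $\omega\lesssim1$.

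At an eigenvalue $\xi=\lambda_j$ that is not a node, the two maxima in Theorem 2.4 are at most $1+4N/\gamma$ and $2\tau$. Hence $\kappa(\Psi(\lambda_j))\lesssim1$, and (2.4) gives
$$\|\Psi(\lambda_j)\|_2\lesssim\rho_{mp}^{1/p}.$$
At every other eigenvalue, $w_i^T\Psi(\lambda_i)=0$. By (3.1), $\|\Psi(A)\circ B\|_F\lesssim\rho_{mp}^{1/p}$. Taking real parts of the coefficients of $\Psi$ preserves $\Psi(0)=I_p$ and does not increase this norm. The minimality of $R_m$ proves (3.3). This conclusion depends only on $B$, so the auxiliary rows can be discarded.

For (3.4), let $N=(m+1)p$, and let $S$ be the set of $N$ indices given by Lemma 3.1(i). Apply Theorem 2.4 with degree $m+1$, nodes $\lambda_i$ and rows $w_i^T$, $i\in S$. Denote the resulting polynomial again by $\Psi$.

The roots of $\det\Psi$ are simple. Thus $\Psi^{-1}$ has a simple pole at $\lambda_i$, and the left null space of $\Psi(\lambda_i)$ is spanned by $w_i^T$. The residue annihilates $\Psi(\lambda_i)$ from the left, so it has the form $a_iw_i^T$. Since $\Psi$ has a nonsingular leading coefficient and $\deg\Phi_m\le m$, the function $\Psi^{-1}\Phi_m$ vanishes at infinity. Therefore
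$$\Psi(z)^{-1}\Phi_m(z)=\sum_{i\in S}\frac{a_i\,w_i^T\Phi_m(\lambda_i)}{z-\lambda_i}.$$
Set $z=0$ and use (3.1). This exhibits a left inverse of $R_m$, and shows that
$$1\le\nu\Big(\sum_{i\in S}\frac{\|a_i\|_2}{|\lambda_i|}\Big)\sigma_{min}(R_m).\tag{3.5}$$

Consider the circle $|z-\lambda_i|=s|\lambda_i|$ with $s=\gamma/(2N)$. It encloses no other node, and on it
$$|z-\lambda_k|\ge\Big(1-\frac1{2N}\Big)|\lambda_i-\lambda_k|\qquad(k\ne i).$$
By Lemma 3.1(i), $|\det\Psi(z)|\ge s\rho_{N-1}/2$ on the circle. The maxima in Theorem 2.4 are at most $2/s$ and $2\tau$ there, so $\|\Psi(z)^{-1}\|_2\lesssim\rho_{N-1}^{-1/p}$. Cauchy's formula gives
$$\|a_i\|_2\|w_i\|_2\lesssim|\lambda_i|\,\rho_{N-1}^{-1/p}.$$

Each row of $Q^{-1}$ has norm at least one. Hence the real or the imaginary part of the first entry of $w_i$ is normal with variance at least $1/2$, and we may assume $1\lesssim\|w_i\|_2$ for all $i$. Now (3.5) yields $\rho_{mp+p-1}^{1/p}\lesssim\sigma_{min}(R_m)$, and Lemma 3.1(ii) completes the proof. □

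For $p=1$, the theorem says that $\rho_N$ describes GMRES with one Gaussian right-hand side. Thus the logarithmic convergence curve of Block GMRES is that of GMRES with both axes divided by $p$, up to a vertical error $O(\ln\Theta)$. Since $\rho_{mp}\le\rho_m^p$, the gain from the block size is measured by the superlinearity of the scalar curve. Asymptotic descriptions of $\rho_N$, such as those in [2], carry over whenever $\ln\Theta$ is of lower order.

Let $N(\varepsilon)=\min\{N:\rho_N\le\varepsilon\}$, and let $m_p(\varepsilon)$ be the first $m$ with $\|R_m\|_F\le\varepsilon\|B\|_F$.

**COROLLARY 3.4.** *On the event of Theorem 3.3, for all $0<\varepsilon<1$,*
$$N\big((\Theta^c\varepsilon)^p\big)-p<p\,m_p(\varepsilon)<N\big((\Theta^{-c}\varepsilon)^p\big)+p.$$

*Proof.* The case $m=0$ of the theorem gives $1\lesssim\|B\|_F\lesssim1$. The upper bound follows from (3.3). The lower bound follows from (3.4) if $(m_p(\varepsilon)+1)p\le n$, and from $\rho_n=0$ otherwise. □

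**REMARK 3.5.** The upper bound is available for any fixed $B\ne0$ if the initial guess is random. Take $X_0=sG$ with $G$ Gaussian and $s\ge\|A^{-1}B\|_F$. Then $R_0=-sA(G-A^{-1}B/s)$. Theorem 2.4 allows a nonzero mean, so the proof of (3.3) applies to the block $G-A^{-1}B/s$. It gives $\|R_m\|_F\lesssim s\|A\|_2\rho_{mp}^{1/p}$ with probability at least $1-\delta$.

We now return to Simpler Block GMRES. It computes orthonormal blocks $V_1,\dots,V_m$ spanning $AK_m(A,B)$, with $AV_{m-1}=\sum_{k\le m}V_kT_{km}$, and uses the basis $P_m=(R_0/\|R_0\|_F,V_1,\dots,V_{m-1})$. By [10, Theorem 3.4],
$$\kappa(P_m)\le2p^{1/2}\kappa(R_{m-1})\|R_0\|_F/\|R_{m-1}\|_F.\tag{3.6}$$

**COROLLARY 3.6.** *On the event of Theorem 3.3, for $2\le m\le n/p$,*
$$\kappa(R_{m-1})\lesssim1,\qquad\kappa(P_m)\lesssim\|R_0\|_F/\|R_{m-1}\|_F,\qquad\sigma_{min}(A)\lesssim\sigma_{min}(T_{mm}).$$

*Proof.* The first two bounds follow from Theorem 3.3 and (3.6). For the third, put $\eta=\sigma_{min}(T_{mm})/\sigma_{min}(A)$. Some unit vector $x$ in the range of $V_{m-1}$ has distance at most $\eta$ from $K_{m-1}(A,B)$. This space is the orthogonal sum of $AK_{m-2}(A,B)$ and the range of $R_{m-2}$, and $x$ is orthogonal to the first summand. Hence some unit vector $R_{m-2}y$ has distance at most $\eta$ from the line through $x$.

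Since $x\in AK_{m-1}(A,B)$, it follows that $\|R_{m-1}y\|_2\le\eta$. Thus $\sigma_{min}(R_{m-1})\le\eta\|R_{m-2}\|_2$. Theorem 3.3 and Lemma 3.1(ii) give $1\lesssim\eta$. □

The bound for $\kappa(P_m)$ now has the same form as that of Walker and Zhou [19] for $p=1$, up to a power of $\Theta$.

## 4. A comparison with other distributions of the work

Let $C\in\mathbb R^{p\times N}$ have columns $c_k$, and let $T=(t_{ik})\in\mathbb R^{N\times N}$ be strictly upper triangular. The following procedure uses $N$ products with $A$.

**ALGORITHM 4.1** (Krylov scheme of cost $N$).

(i) *For $k=1,\dots,N$, form $u_k=Bc_k+\sum_{i<k}t_{ik}Au_i$ and compute $Au_k$.*

(ii) *With $U=(u_1,\dots,u_N)$, choose $Y$ to minimize the Frobenius norm of $R=B-AUY$.*

Here $U=Z(A)\circ B$, where $Z(z)=C(I-zT)^{-1}$. We assume that the $N$ polynomial columns of $Z$ are linearly independent over the constants, since otherwise a product is redundant. The pair $(C,T)$ may depend on $A$ in any way, but it is fixed before $B$ is drawn.

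A *schedule* $\mathbf k=(k_1,\dots,k_p)$ is the scheme with search space $\sum_jK_{k_j}(A,b_j)$. Its cost is $\sum_jk_j$, and its residual is denoted by $R(\mathbf k)$. Block GMRES is the schedule $(m,\dots,m)$. Separate solves, solves in smaller blocks, and successive solves augmented by all earlier Krylov spaces each work within a schedule of the same cost.

For a set $S$ of $N$ indices, let $\Delta_S(W)$ be the determinant with rows $\lambda_iw_i^TZ(\lambda_i)$, $i\in S$. These are rows of $Q^{-1}AU$.

**LEMMA 4.2.** *Suppose that the $\lambda_i$, $i\in S$, are distinct. Then $\Delta_S$ is a nonzero polynomial in $W$. For every complex $W$ with $\Delta_S(W)\ne0$, there is a polynomial $\Phi(z)=I_p-zZ(z)Y$ such that*
$$w_i^T\Phi(\lambda_i)=0\quad(i\in S),\qquad\det\Phi=\chi_S.$$

*Proof.* Independence of the columns of $Z$ means that $CT^kx=0$ for all $k\ge0$ only if $x=0$. For such a pair, the pole assignment theorem [20], in its complex form, states that $T+YC$ can be given any $N$ eigenvalues by a choice of $Y\in\mathbb C^{N\times p}$. Assign the eigenvalues $1/\lambda_i$, $i\in S$, and let $x_i^T$ be corresponding left eigenvectors. For $w_i^T=x_i^TY$, we have $\lambda_iw_i^TZ(\lambda_i)=x_i^T$. These rows are independent, which proves the first assertion.

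If $\Delta_S(W)\ne0$, the interpolation conditions form a nonsingular linear system for $Y$. Since $\det(I-zT)=1$,
$$\det\Phi(z)=\det\big(I-z(T+YC)\big).$$
This polynomial has degree at most $N$ and equals one at zero. It vanishes at each $\lambda_i$, $i\in S$, because $w_i\ne0$. □

The next lemma is an elementary relative of Alexandrov's inequality for mixed discriminants.

**LEMMA 4.3.** *For $F_1,\dots,F_p\in\mathbb C^{p\times p}$ there are unit vectors $y_1,\dots,y_p$ such that the determinant with rows $y_j^TF_j$ has modulus at least $\prod_j|\det F_j|^{1/p}$.*

*Proof.* Choose the rows in the order given by a permutation $\pi$. By the minimax characterization of singular values, the $k$th row can be chosen at distance at least $\sigma_k(F_{\pi(k)})$ from the span of the earlier ones. The largest attainable modulus is therefore at least $\prod_k\sigma_k(F_{\pi(k)})$. Take the geometric mean over the $p$ cyclic permutations. □

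We also use the following case of the Carbery–Wright inequality [4]. If $h$ is a nonzero real polynomial of degree at most two and $x$ is Gaussian, then
$$\Pr\{|h(x)|\le t(\mathbb Eh(x)^2)^{1/2}\}\le ct^{1/2}\qquad(t>0).\tag{4.1}$$

**LEMMA 4.4.** *Let $f$ be a nonzero complex polynomial in at most $p$ groups of at most $2p$ variables each, with degree at most two in each group. Let $[f]$ be the largest modulus of its coefficients. For Gaussian $x$,*
$$\mathbb E|f(x)|\le(6p^2)^p[f],\qquad\mathbb E|f(x)|^{-1/4}\le(2p)^{cp}[f]^{-1/4}.$$

*Proof.* There are at most $(6p^2)^p$ monomials, each with mean modulus at most one. This gives the first bound.

For the second, suppose first that there is one group. The real or the imaginary part $h$ of $f$ has $[h]\ge[f]/2$. Expansion in Hermite polynomials gives $[h]\le2p(\mathbb Eh^2)^{1/2}$. Integrating (4.1), we obtain $\mathbb E|f|^{-1/4}\le(2p)^c[f]^{-1/4}$.

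In general, expand $f$ in the monomials of the first group, and choose a coefficient $f_\alpha$ with $[f_\alpha]=[f]$. The expectation of $|f|^{-1/4}$ over the first group is at most $(2p)^c|f_\alpha|^{-1/4}$. Repeat the argument for $f_\alpha$ and the remaining groups. □

**THEOREM 4.5.** *Suppose that $A$ is diagonalizable with at least $N+p$ distinct eigenvalues, and $B$ is Gaussian. The residual of every fixed Krylov scheme of cost $N\ge1$ satisfies*
$$\mathbb E\operatorname{vol}(R)^{-1/8}\le(2n\nu\tau)^{cp}\,\rho_{N+p-1}^{-1/8}.$$

*Proof.* Let $S$ be the set of $N+p$ indices given by Lemma 3.1(i). Let $f$ be the determinant formed by the rows of $Q^{-1}(AU,B)$ with indices in $S$. Replacing $B$ by $R$ in this determinant does not change it. Its modulus is at most the product of the volumes of its two column blocks. The Cauchy–Binet formula thus gives
$$|f|\le\nu^p\operatorname{vol}(R)\Big(\sum_{J\subset S,\ |J|=p}|\Delta_{S\setminus J}|^2\Big)^{1/2}.\tag{4.2}$$

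Fix $J$, and put $g=\Delta_{S\setminus J}$. Regard $f$ and $g$ as polynomials in the complex matrix $W$. Where $g\ne0$, let $\Phi$ be the polynomial of Lemma 4.2 for $S\setminus J$. Column elimination gives
$$f=\pm g\,\det\big(w_j^T\Phi(\lambda_j)\big)_{j\in J}.\tag{4.3}$$
Neither $g$ nor $\Phi$ depends on the rows with indices in $J$. By Lemmas 4.2 and 3.1(i),
$$\beta:=\prod_{j\in J}|\det\Phi(\lambda_j)|^{1/p}=\prod_{j\in J}|\chi_{S\setminus J}(\lambda_j)|^{1/p}\ge(2\tau)^{1-p}\rho_{N+p-1}.\tag{4.4}$$
In particular, $\beta$ is a positive constant. By Lemmas 4.2 and 4.3, $f$ is a nonzero polynomial, so $f\ne0$ almost surely.

The rows of $W$ need not be independent, and we deal with this as follows. By our choice of eigenvectors, $Q\Omega$ is real for a block diagonal unitary matrix $\Omega$. This matrix has a block of order one for each real eigenvector and a block of order two for each conjugate pair. Since $\|Q\Omega\|_2=1$, we may realize $B$ as $B'+Q\Omega G$. Here $G$ is Gaussian, and $B'$ is independent of $G$ and has independent centered normal columns with covariance $I-QQ^*$. Then
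$$W=Q^{-1}B'+\Omega G.$$

Group the rows of $G$ according to the blocks of $\Omega$. Let $x$ consist of the groups that meet $J$, and condition on $B'$ and on the other groups. The determinants $f$ and $g$ are affine in each row of $W$. As polynomials in $x$, they therefore have the form considered in Lemma 4.4. We may assume that $g$ is not identically zero, since otherwise (4.5) below is trivial.

Let $\|\cdot\|_*$ denote the maximum modulus over those complex $x$ for which all the corresponding rows of $\Omega G$ have norm at most one. These rows can be varied independently. Choose the ones outside $J$ so that $|g|=\|g\|_*$. Give the rows in $J$ the values $\epsilon_jy_j^T$, where $\epsilon_j=\pm1$ and the $y_j$ are supplied by Lemma 4.3 for the matrices $\Phi(\lambda_j)$. By (4.3), the average of $f\prod_j\epsilon_j$ over all signs is
$$\pm g\det\big(y_j^T\Phi(\lambda_j)\big)_{j\in J}.$$
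Hence $\|f\|_*\ge\beta\|g\|_*$.

The set over which these maxima are taken contains the polydisk of radius $(2p)^{-1/2}$ and lies in the polydisk of radius $2^{1/2}$. The total degrees are at most $2p$. Cauchy's estimate and a count of the monomials give
$$[g]\le(2p)^p\|g\|_*,\qquad\|f\|_*\le(12p^2)^p[f].$$
By the Cauchy–Schwarz inequality and Lemma 4.4,
$$\mathbb E|g/f|^{1/8}\le(\mathbb E|g|)^{1/8}\big(\mathbb E|f|^{-1/4}\big)^{1/2}\le(2p)^{cp}\beta^{-1/8}.\tag{4.5}$$
This bound does not depend on the conditioning.

Finally, (4.2) implies
$$\operatorname{vol}(R)^{-1/8}\le\nu^{p/8}\sum_J|\Delta_{S\setminus J}/f|^{1/8}.$$
There are at most $n^p$ terms. The theorem follows from (4.4) and (4.5). □

The order $1/8$ of this moment is independent of $p$. That is what allows us to treat exponentially many schemes at once.

**THEOREM 4.6.** *Suppose that $A$ has distinct eigenvalues and $B$ is Gaussian.*

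*(i) Let $m\ge1$ and $(m+1)p\le n$, and let $\mathcal F$ be a fixed finite family of Krylov schemes of cost $mp$. With probability at least $1-\delta$, the residual $R$ of every scheme in $\mathcal F$ satisfies*
$$\|R_m\|_F\lesssim\rho_{mp}^{1/p}\lesssim|\mathcal F|^{8/p}\operatorname{vol}(R)^{1/p}.$$

*(ii) With probability at least $1-\delta$, simultaneously for all such $m$ and all schedules $\mathbf k$ of cost at most $mp$,*
$$\|R_m\|_F\lesssim\rho_{mp}^{1/p}\lesssim\operatorname{vol}(R(\mathbf k))^{1/p}\le\|R(\mathbf k)\|_2.$$

*Proof.* By Theorem 4.5 and Markov's inequality, with probability at least $1-\delta/2$ every scheme in $\mathcal F$ has
$$\operatorname{vol}(R)\ge\Big(\frac\delta{2|\mathcal F|}\Big)^8(2n\nu\tau)^{-8cp}\rho_{mp+p-1}.$$
Take $p$th roots and apply Lemma 3.1(ii) and (3.3). This proves (i).

Enlarging the search space does not increase $R^TR$ in the positive semidefinite order. For (ii), it is thus enough to consider schedules of cost exactly $mp$. There are at most $(mp+1)^p\le n^p$ of these, so $|\mathcal F|^{8/p}\le n^8$. □

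Part (ii) holds in particular for the best schedule chosen after $B$ is known. At small tolerances, the polynomial factor can be exchanged for a factor of two in the work.

**COROLLARY 4.7.** *There is an absolute constant $c_0$ such that the following statements hold on the events of Theorems 3.3 and 4.6(ii), for every $0<\varepsilon\le\Theta^{-c_0}$.*

*(i) If a schedule of cost $N\ge1$ has $\|R(\mathbf k)\|_F\le\varepsilon\|B\|_F$, then $m_p(\varepsilon)\le2\lceil N/p\rceil$.*

*(ii) If $m\ge1$ and $\sigma_{min}(R_m)\le\varepsilon\|B\|_F$, then $m_p(\varepsilon)\le2m$.*

*Proof.* In case (i), put $m=\lceil N/p\rceil$. If $(m+1)p>n$, then $\rho_{2mp}=0$ and $R_{2m}=0$. Otherwise, either hypothesis gives $\rho_{mp}^{1/p}\lesssim\varepsilon$. Since $\rho_{2mp}\le\rho_{mp}^2$, we obtain $\|R_{2m}\|_F\lesssim\varepsilon^2\|B\|_F$ from (3.3). □

Part (ii) concerns deflation rules that first reduce the block size when a singular value of the residual reaches the tolerance, as the residual criterion in [12] does. Under the stated hypotheses, such a rule saves at most half of the products, whatever it does afterwards.

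## 5. Examples

The examples are analytical. The first evaluates the convergence law. The other two show why Theorem 4.6 needs restrictions on the spectrum and on the competing schemes.

**EXAMPLE 5.1.** Let $A=\operatorname{diag}(1,\dots,n)$, so that $\Theta=2n^3/\delta$. The orthonormal polynomials $\pi_k$ on this spectrum are the discrete Chebyshev polynomials [17, Section 2.8]. Their explicit form gives
$$\pi_k(0)^2=\frac{2k+1}n\prod_{j=1}^k\frac{n+j}{n-j}.$$
For $N<n$, the number $\rho_N$ lies within a factor $n^{1/2}$ of $(\sum_{k\le N}\pi_k(0)^2)^{-1/2}$. By Theorem 3.3, with probability at least $1-\delta$,
$$\ln\|R_m\|_F=-\frac{pm^2}{2n}\Big(1+O\Big(\frac{m^2p^2}{n^2}\Big)\Big)+O\Big(\ln\frac n\delta\Big)\qquad(mp\le n/2).$$
In the range $\ln(n/\delta)\ll\ln(1/\varepsilon)\ll n/p$, it follows that
$$m_p(\varepsilon)\sim\big(2n\ln(1/\varepsilon)/p\big)^{1/2}.$$
For this spectrum, the number of steps falls by the factor $p^{1/2}$.

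**EXAMPLE 5.2.** With multiple eigenvalues, a schedule can save a factor of order $p$. No larger order is possible, since $N$ block steps contain every scheme of cost $N$.

Let $p$ be large, $r=p^3$, $a=1-1/p$ and $\theta=1/(2p)$. Denote by $\Sigma_r$ the cyclic shift of order $r$, and put
$$A=\operatorname{diag}\big(\theta\Sigma_r,\ I_p\otimes(I-a\Sigma_r)\big).$$
This matrix is normal, its order is $p^3+p^4$, and $\kappa(A)\le4p$. Let $B$ be Gaussian.

The minimal polynomial has degree $2r$. Almost surely, the invariant space $AK_{2r}(A,b_1)$ contains $b_1$ and the first $r$ coordinate vectors. On the remaining coordinates, $(I-A)^{p^2}$ has norm $a^{p^2}\le e^{-p}$. Hence the schedule $\mathbf k=(2r,p^2,\dots,p^2)$ costs at most $3p^3$ products and satisfies
$$\|R(\mathbf k)\|_F\le e^{-p}\|B\|_F.$$

We claim that for $m=\lfloor p^3/6\rfloor$, that is, after about $p^4/6$ products, Block GMRES still has $\|R_m\|_F\ge p^{-c}\|B\|_F$ with probability tending to one. Consider
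$$A'=\operatorname{diag}(\theta\Sigma_r,\ I-a\Sigma_{pr}),$$
which has the same order as $A$ and distinct eigenvalues. Let $\chi(0)=1$ and $\deg\chi<(m+1)p\le p^4/5$, and suppose that $|\chi|\le\rho$ on the spectrum of $A'$. By discrete Fourier inversion, the coefficients of $\chi$ in powers of $(1-z)/a$ have modulus at most $\rho$. Thus $|\chi(z)|\le p^4e^{3r/5}\rho$ on $|z|=2\theta$.

Average $\chi$ over the eigenvalues of $\theta\Sigma_r$. Only the powers $1,z^r,z^{2r},\dots$ survive, and Cauchy's estimate gives
$$1\le\rho\big(1+2^{1-r}p^4e^{3r/5}\big).$$
So $\rho\ge1/2$ for large $p$. Apply Theorem 4.5 to $m$ steps of Block GMRES for $A'$. By the minimality of that residual, the polynomial $\Phi_m$ belonging to $A$ satisfies $\|\Phi_m(A')\circ B\|_F\ge p^{-c}$ with probability tending to one. The first diagonal blocks of $A$ and $A'$ agree, and hence
$$p^{-c}\le\|R_m\|_F+\|B\|_F\max_{|1-z|=a}\|\Phi_m(z)\|_2.\tag{5.1}$$

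For each of the $r$ multiple eigenvalues $\lambda$ of $A$, the corresponding Fourier coordinates of $B$ form a real or complex standard Gaussian matrix of order $p$. The distance of any of its rows from the span of the others is at most $t$ with probability at most $t$. With probability tending to one, all $r$ matrices therefore have smallest singular value at least $p^{-6}$. By (3.1), $\|\Phi_m(\lambda)\|_2\le p^6\|R_m\|_F$ at these eigenvalues. Since $m<r$, Fourier inversion bounds the maximum in (5.1) by $p^9\|R_m\|_F$. As $\|B\|_F\le p^3$ with probability tending to one, the claim follows.

**EXAMPLE 5.3.** Theorem 4.6 cannot be extended to schemes whose coefficients depend arbitrarily on $B$. Let $A$ have distinct eigenvalues, let $B$ be Gaussian, and put $l=\lceil n/p\rceil$. Complete the eigenvalues to a set of $lp$ nodes. Since the determinant $\Delta$ of Section 2 is not identically zero, $K_l(A,B)=\mathbb R^n$ almost surely. By Horner's rule, any prescribed vector can then be made the $l$th vector of Algorithm 4.1. Choose
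$$x_1=\sum_{j=1}^p\varepsilon^{j-1}A^{-j}b_j,$$
and continue with $x_{i+1}=(Ax_i-b_i)/\varepsilon$. These vectors remain bounded as $\varepsilon\to0$, while $b_i-Ax_i=-\varepsilon x_{i+1}$ and $x_{p+1}=0$. Thus $l+p-1$ products give an arbitrarily small residual. The construction requires the solutions to be known in advance.

## 6. Conclusion

For Gaussian right-hand sides and distinct eigenvalues, the convergence of unrestarted Block GMRES in exact arithmetic is governed by one scalar approximation problem. With high probability and for $(m+1)p\le n$, all singular values of $R_m$ equal $\rho_{mp}^{1/p}$ up to a fixed power of $\Theta$. This quantifies the gain from the block size and controls the factor $\kappa(R_{m-1})$ in the bound of Liu and Zhong. To the same accuracy, no uneven division of the work among the right-hand sides improves on Block GMRES.

The optimality theorem does not cover general methods whose search polynomials are computed from $B$, such as recycling with a projected operator. Example 5.3 shows that an extension to these must restrict the information available to the method. The effects of restarting and rounding, and the smallest possible exponent of $\Theta$, also remain to be determined.
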